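# Joint attainment of cost efficiency bounds in data envelopment analysis with range data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When inputs, outputs and prices are known only as ranges, cost efficiency analysis reports bounds for every unit, and each bound comes from its own realization of the data. We ask how far the bounds can be tightened when all units must share one realization. We assume constant returns to scale and positive data that vary independently within their ranges. With $s$ outputs, $2s+1$ realizations suffice to attain all the lower bounds, whatever the numbers of units and inputs. Hence the individual bounds overstate the worst total inefficiency by a factor of at most $2s+1$. An example with unit-specific prices and uncertain outputs shows that this factor is sharp for every $s$. For large fixed $s$, with price ranges and an unrestricted number of inputs, achieving a factor $(1/2-\varepsilon)s$ is NP-hard under randomized reductions. If outputs are exact and all units pay the same known prices, the sharp factor for weighted totals is $s+1$ for $s\le3$, and it lies between $2s-2$ and $2s$ for $s\ge4$. The case $s=3$ uses the four colour theorem.

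**Keywords:** DEA; Cost efficiency; Range data; Total inefficiency; Graph colouring; Hardness of approximation

## 1. Introduction

Data envelopment analysis (DEA) [4] scores each decision making unit (DMU) against a frontier spanned by the observed units. When input prices are available, the usual score is cost efficiency (CE): the least cost of producing a unit's outputs, divided by the cost the unit incurs [6]. Often the data are known only to lie in ranges. Despotis and Smirlis [5], Wang et al. [19] and Kao [10] derived ranges for technical efficiency in this situation. Kuosmanen and Post [12] and Camanho and Dyson [2] bounded CE under incomplete price information. Mostafaee and Saljooghi [15] treated ranges for inputs, outputs and prices together. Their lower bound places the evaluated DMU in its worst state and all others in their best states, and their upper bound reverses these roles.

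Each of these bounds is attained, so none can be improved on its own. However, different DMUs attain their bounds in different realizations of the data, and only one realization is true. This matters as soon as a study reports a mean score, or the savings available in a whole branch network. Wang et al. [19] drew attention to the change of frontier between evaluations and responded by changing the model. We know of no earlier result that quantifies what is lost by combining the individual bounds.

In this paper, we determine this loss for the constant returns model of [15], with $s$ outputs and independent ranges. Adding the individual bounds overstates the worst total inefficiency by a factor of at most $2s+1$, and the constant cannot be lowered. Indeed, there are $2s+1$ DMUs, each with its own prices, whose lower bounds are all close to zero although at most one of them is inefficient in any realization. We then consider polynomial-time methods for the general model. As $s$ grows, none can improve the guarantee by more than a factor $4+o(1)$, unless NP $\subseteq$ BPP. Finally, we take exact outputs and one known price vector, and allow weighted totals. The worst factor is then $2$, $3$ and $4$ for one, two and three outputs, and it jumps to at least $7$ for four outputs.

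Section 2 fixes the model. Section 3 treats the joint attainment of upper and lower bounds and proves the sharp factor $2s+1$. Section 4 gives the computational lower bound, and Section 5 deals with common prices. Related work is discussed in Section 6, a small example is given in Section 7, and Section 8 concludes.

## 2. Preliminaries

Consider $n\ge2$ DMUs with $m$ inputs and $s$ outputs. The input vector, output vector and row vector of prices of $\mathrm{DMU}_j$ satisfy

$$x_j^L\le x_j\le x_j^U,\qquad y_j^L\le y_j\le y_j^U,\qquad w_j^L\le w_j\le w_j^U,$$

where all endpoints are positive. We write $x_{ij}$, $y_{rj}$ and $w_{ij}$ for their components. A quantity is *exact* if its endpoints coincide. The *best state* of $\mathrm{DMU}_j$ is $(x_j^L,y_j^U)$, and its *worst state* is $(x_j^U,y_j^L)$. The vector of ones is $\mathbf 1$, and $e_r$ is a unit vector.

A *scenario* $\sigma$ selects a value from every range, with no further restriction. In a given scenario,

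$$CE_j(\sigma)=\frac1{w_jx_j}\min\Big\{\sum_k\lambda_kw_jx_k:\ \sum_k\lambda_ky_k\ge y_j,\ \lambda\ge0\Big\}.\tag{1}$$

We call $\mathrm{DMU}_j$ *efficient* if $CE_j=1$ and *inefficient* otherwise. Multiplying the costs $w_jx_k$ by factors in $[1,1+\delta]$ changes (1) by a factor of at most $1+\delta$, and the same holds for the output entries. Thus $CE_j$ is continuous. Its minimum $CE_j^L$ and maximum $CE_j^U$ over all scenarios are the bounds studied in [15].

As in super-efficiency analysis [1], it is useful to remove a DMU from its own reference set. By linear programming duality, we may define

$$\begin{aligned}R_j&=\min\Big\{\sum_{k\ne j}\lambda_kw_jx_k:\ \sum_{k\ne j}\lambda_ky_k\ge y_j,\ \lambda\ge0\Big\}\\&=\max\{uy_j:\ uy_k\le w_jx_k\ (k\ne j),\ u\ge0\}.\end{aligned}\tag{2}$$

A row vector $u$ that satisfies the last constraints is called *feasible for $j$*. The dual of the program in (1) has the one additional constraint $uy_j\le w_jx_j$. Since a feasible $u$ can be scaled down,

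$$CE_j=\min\{1,\ R_j/(w_jx_j)\}.\tag{3}$$

This expression is monotone in every input and output. We recover the description of the lower bound in [15], in the form

$$CE_j^L=\min\Big\{1,\ \min_{w_j^L\le w\le w_j^U}\ \min_{\lambda\in P_j}\frac{\sum_k\lambda_kwx_k^L}{wx_j^U}\Big\},\tag{4}$$

where $P_j=\{\lambda\ge0:\lambda_j=0,\ \sum_k\lambda_ky_k^U\ge y_j^L\}$.

For fixed weights $\omega_j\ge0$, define

$$I=\max_\sigma\sum_j\omega_j\big(1-CE_j(\sigma)\big),\qquad \bar I=\sum_j\omega_j\big(1-CE_j^L\big).\tag{5}$$

Here $I$ is the worst total inefficiency, and $\bar I\ge I$ is its estimate from the individual bounds. With unit weights, the least possible mean CE is $1-I/n$.

A family of scenarios *covers the lower bounds* if, for each $j$, one of its members has $CE_j=CE_j^L$. If $q$ scenarios cover the lower bounds, their total inefficiencies add up to at least $\bar I$. Hence

$$I\le\bar I\le qI\qquad\text{for all weights.}\tag{6}$$

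## 3. Joint attainment of the cost efficiency bounds

### 3.1. The upper bounds

For the upper bounds, common prices and DMU-specific prices lead to opposite extremes.

**Theorem 1.**

*(i) If all DMUs have the same exact price vector, one scenario attains all the upper bounds.*

*(ii) For every $n\ge2$ and $\varepsilon>0$, there is a data set with $n$ DMUs, $n$ inputs, one exact output and exact DMU-specific prices, in which every $CE_j^U$ equals $1$, while in every scenario at least $n-1$ DMUs have $CE_j\le\varepsilon$.*

**Proof.** (i) Let $w$ be the price vector, and put

$$C(y)=\min\Big\{\sum_k\lambda_kwx_k^U:\ \sum_k\lambda_ky_k^L\ge y,\ \lambda\ge0\Big\}.$$

This function is continuous, nondecreasing, positively homogeneous and subadditive. In any scenario, the minimum in (1) is at most $C(y_j)$. Therefore

$$CE_j^U\le\theta_j:=\min\{1,\ C(y_j^U)/(wx_j^L)\}.$$

The ratio $C(y_j)/(wx_j)$ is at most $1$ in the worst state. So it equals $\theta_j$ at some point of the segment from the worst state to the best state. Choose such a point for every DMU. Then $wx_k\ge C(y_k)$ for all $k$, and every $\lambda$ feasible in (1) satisfies

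$$\sum_k\lambda_kwx_k\ge\sum_k\lambda_kC(y_k)\ge C(y_j).$$

Hence $CE_j\ge\theta_j$ for all $j$ in this scenario.

(ii) Let $t\ge2/\varepsilon$ and $\eta=1/(t+n)$. Give every DMU output $1$. Put $x_{jj}\in[1,t+1]$ and $w_{jj}=t$, and put $x_{ij}=\eta$ and $w_{ij}=1$ for $i\ne j$. For $k\ne j$,

$$tx_{jj}\le w_jx_j\le tx_{jj}+1,\qquad x_{kk}\le w_jx_k\le x_{kk}+1.$$

Thus $\mathrm{DMU}_j$ is efficient when $x_{jj}=1$ and all other $x_{kk}$ equal $t+1$. In an arbitrary scenario, let $k$ minimize $x_{kk}$. Every $j\ne k$ then has $CE_j\le(x_{kk}+1)/(tx_{jj})\le2/t$. □

### 3.2. The lower bounds

For each $j$ with $CE_j^L<1$, choose an optimal pair $(w^j,\lambda^j)$ in (4). The members of $N_j=\{k:\lambda_k^j>0\}$ are the *peers* of $j$. Put $N_j=\emptyset$ if $CE_j^L=1$. The undirected graph joining every DMU to its peers is called a *peer graph*.

To attain its lower bound, a DMU needs only its peers to be in their best states. This links the problem to graph colouring.

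**Theorem 2.** *If a peer graph has a proper colouring with $q$ colours, then $q$ scenarios cover the lower bounds.*

**Proof.** For each colour, put the DMUs of that colour in their worst states and all others in their best states. Use the prices $w^j$ where they are defined, and any admissible prices elsewhere.

Let $j$ have the chosen colour, with $CE_j^L<1$. All its peers are in their best states, so $\lambda^j$ is feasible in (1) and gives the value $CE_j^L$. A DMU with $CE_j^L=1$ attains its bound in every scenario. □

The number of colours needed can be bounded in terms of the number of outputs alone.

**Theorem 3.** *For every data set, $2s+1$ scenarios cover the lower bounds. Hence, for all weights,*

$$I\le\bar I\le(2s+1)I.$$

*If the outputs are exact and $s\ge2$, then $2s+1$ can be replaced by $2s$. For fixed $s$ and rational data, the lower bounds and the covering scenarios can be computed in polynomial time.*

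**Proof.** Choose every $\lambda^j$ to be a vertex of $P_j$, so that $|N_j|\le s$. A nonempty set $U$ of DMUs then spans at most $s|U|$ edges, and so contains a vertex with at most $2s$ neighbours in $U$. Delete such vertices successively and colour them in the reverse order, as in [18]. This uses at most $2s+1$ colours. Theorem 2 and (6) give the first assertion.

Now suppose that the outputs are exact and $s\ge2$. If $|N_j|=s$, the vertex property implies that the vectors $y_k$, $k\in N_j$, are linearly independent and that $y_j=\sum_k\lambda_k^jy_k$.

Let $j\in U$ minimize $y_{1j}/y_{2j}$, and call the minimum $\alpha$. The nonzero linear form $(v_1,\dots,v_s)\mapsto v_1-\alpha v_2$ is nonnegative on the output vectors of $U$ and vanishes at $y_j$. If $j$ had $s$ peers in $U$, the form would vanish on $s$ independent vectors, which is impossible. So $U$ spans fewer than $s|U|$ edges and has a vertex with at most $2s-1$ neighbours in $U$. Thus $2s$ colours suffice.

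Finally, $P_j$ has at most $\binom{n-1+s}{s}$ vertices, which can be listed by enumerating bases. For each vertex, the minimization over $w$ in (4) is a linear fractional program, and hence reduces to a linear program [3]. □

The factor $2s+1$ is best possible, even when the individual ranges allow almost complete inefficiency.

**Theorem 4.** *For every $s\ge1$ and $0<\varepsilon<1$, there is a data set with $2s+1$ DMUs, $2s+1$ inputs, $s$ outputs and exact DMU-specific prices such that*

*(i) $CE_j^L\le\varepsilon$ for every $j$;*

*(ii) in every scenario, at most one DMU is inefficient.*

*Consequently $2s+1$ scenarios are needed to cover the lower bounds, and $\bar I\ge(1-\varepsilon)(2s+1)I>0$ for unit weights.*

**Comment 1.** For these data, the mean of the lower bounds is at most $\varepsilon$. The actual mean CE is at least $2s/(2s+1)$ in every scenario.

**Proof.** Let $n=2s+1$, let $t\ge3$, and put $B=t^2-t-1$. Define $N(j)=\{j+1,\dots,j+s\}$, with indices reduced modulo $n$ to $\{1,\dots,n\}$. For any distinct $j$ and $k$, either $k\in N(j)$ or $j\in N(k)$.

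*Outputs.* Set $y_{rk}^U=t^{2rk}$. For a given $j$, list $N(j)$ as $k_1<\dots<k_s$, and define

$$\beta_s=0,\qquad \beta_r=\beta_{r+1}-(2k_r+1)\quad(r<s),\qquad y_{rj}^L=t^{\beta_r}\le1.$$

Write $g_{jk}(r)=y_{rk}^U/y_{rj}^L$ and $G_{jk}=\max_rg_{jk}(r)\ge1$. We have

$$g_{jk_p}(r+1)/g_{jk_p}(r)=t^{2(k_p-k_r)-1}.$$

This ratio is at least $t$ for $r<p$ and at most $1/t$ for $r\ge p$. Therefore

$$g_{jk_p}(p)=G_{jk_p},\qquad g_{jk_p}(r)\le G_{jk_p}/t\quad(r\ne p).\tag{7}$$

Relative to the needs of $\mathrm{DMU}_j$, unit $k_p$ is thus a specialist in output $p$.

*Prices and inputs.* The prices of $\mathrm{DMU}_j$ are

$$w_{jj}=1,\qquad w_{kj}=tG_{jk}\quad(k\in N(j)),\qquad w_{kj}=t^2G_{jk}\quad(k\notin N(j)\cup\{j\}).$$

Let $x_{kk}\in[1,B]$, and let $x_{ik}=\eta$ for $i\ne k$. Choose $\eta>0$ so that $\eta\sum_iw_{ij}\le1$ for all $j$. Then, for all $j$ and $k$,

$$w_{kj}x_{kk}\le w_jx_k\le w_{kj}x_{kk}+1.\tag{8}$$

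*Proof of (i).* Put $\lambda_k=1/G_{jk}$ for $k\in N(j)$, and $\lambda_k=0$ otherwise. By (7), $\lambda\in P_j$. By (4) and (8), $CE_j^L\le s(t+1)/B$. This is at most $\varepsilon$ for large $t$.

*Proof of (ii).* Fix a scenario, an index $j$ and a unit $k=k_p\in N(j)$. Let

$$\theta=t\min\{x_{kk},t\},\qquad u=(\theta/y_{pj}^L)\,e_p^T.$$

For $l\ne j$ we have $uy_l\le\theta g_{jl}(p)$. There are three cases:

- If $l=k$, this is at most $tx_{kk}G_{jk}=w_{kj}x_{kk}$.
- If $l\in N(j)\setminus\{k\}$, it is at most $t^2G_{jl}/t=w_{lj}$, by (7).
- Otherwise, it is at most $t^2G_{jl}=w_{lj}$.

By (8), $u$ is feasible for $j$. Since $uy_j\ge\theta$,

$$R_j\ge t\min\{x_{kk},t\}\ge t\qquad(k\in N(j)).\tag{9}$$

Suppose that $\mathrm{DMU}_k$ is inefficient. Then $x_{kk}+1\ge w_kx_k>R_k\ge t$, so $x_{kk}>t-1$. By (9), every $j$ with $k\in N(j)$ satisfies

$$R_j\ge t(t-1)=B+1\ge w_jx_j,$$

and is therefore efficient. So no two DMUs are inefficient together. □

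## 4. A limit on polynomial-time improvement

Theorem 4 suggests replacing $\bar I$ by a more accurate estimate. We say that an algorithm approximates $I$ *within a factor* $\rho$ if it returns a number in $[I,\rho I]$. For fixed $s$, the individual bounds achieve $\rho=2s+1$ in polynomial time. We now show that linear dependence on $s$ is unavoidable.

A 2-CSP consists of variables over a finite alphabet and constraints, each specifying the allowed pairs of values of two variables. Its *degree* is the largest number of constraints containing one variable. Let OPT be the largest number of constraints that can be satisfied together. We use the following result of Minzer and Zheng [14, Theorem 1.5], which builds on Lee and Manurangsi [13].

> For every $\varepsilon>0$ and all sufficiently large $d$, approximating OPT within a factor $(1/2-\varepsilon)d$ on 2-CSPs of degree at most $d$ is NP-hard under randomized reductions.

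**Theorem 5.** *For every $0<\varepsilon<1/2$ and every sufficiently large fixed $s$, approximating $I$ within a factor $(1/2-\varepsilon)s$ is NP-hard under randomized reductions. This holds for unit weights and $s$ exact outputs, when inputs and DMU-specific prices may be ranges and $m$ is unrestricted.*

**Comment 2.** By Theorem 3, every individual lower bound of these instances can be computed in polynomial time. The difficulty comes from requiring a common scenario.

**Proof.** Take a 2-CSP of degree at most $s$, with constraints $1,\dots,J$. Let $A_j$ be the set of allowed pairs of constraint $j$, and call its members *labels*. We may assume that every $A_j$ is nonempty, so that $\mathrm{OPT}\ge1$.

Join two constraints if they share a variable. This simple graph has maximum degree at most $2(s-1)$. Join its vertices of odd degree to a new vertex, orient the edges along Euler tours, and delete the new vertex. Each $j$ then has a set $N(j)$ of at most $s-1$ out-neighbours.

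A *conflict* is a quadruple $(j,a,k,b)$ in which $k\in N(j)$ and the labels $a\in A_j$ and $b\in A_k$ disagree on a shared variable. Its *tail* is $(j,a)$ and its *head* is $(k,b)$. As in the construction of Feige et al. [7], OPT is the largest number of constraints that can be given one label each without selecting both ends of a conflict. Let $d_{ja}$ count the conflicts with $(j,a)$ as an end, and let $K$ be one more than the total number of conflicts.

We first construct data in which some inputs and prices are zero. All outputs and all costs will be positive, so (1)–(3) apply. The zeros are removed at the end.

*DMUs and outputs.* There is a main DMU $j$ for every constraint, and an auxiliary DMU $(j,a)$ for every $a\in A_j$. Put

$$y_j=\frac{(1,j,\dots,j^{s-1})^T}{1+j+\dots+j^{s-1}},\qquad \tau=\frac1{s^2J^s},\qquad z_j=y_j-\tau\sum_{k\in N(j)}y_k.$$

Main DMU $j$ produces $y_j$, and each $(j,a)$ produces $z_j$. The entries of $y_j$ lie in $[1/(sJ^{s-1}),1]$. Hence $z_j>0$ and $3/4\le\mathbf 1^Tz_j\le1$. By the Vandermonde determinant, $z_j$ and the vectors $y_k$, $k\in N(j)$, are linearly independent.

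*Conflict inputs.* Every conflict $i=(j,a,k,b)$ is an input, with the following data:

- Main DMU $k$ uses an amount $\xi_i\in[0,1]$ and pays a price in $[0,1]$. Each $(k,b')$ with $b'\ne b$ uses the amount $1$.
- Main DMU $j$ uses the amount $\tau$ and pays a price in $[0,1/\tau]$. Each $(j,a')$ with $a'\ne a$ uses the amount $\tau$.
- All other amounts and prices of this input are zero.

Let $q_j(l)$ be the cost of the conflict inputs of DMU $l$ at the prices of main DMU $j$. Then $0\le q_j(l)\le K/\tau$ and $q_j(j)\le K$.

*Fixed charges.* For every DMU $l$, add an input whose price is $1$ for $l$ and $0$ for all other DMUs. DMU $l'$ uses an exact amount $F(l,l')$ of it. For auxiliary $l$, put $F(l,l)=1$ and $F(l,l')=2$ for $l'\ne l$. Then $u=2\cdot\mathbf 1^T$ is feasible for $l$ and has value at least $3/2$. Thus the auxiliary DMUs are always efficient.

For main $j$, and a number $M\ge1$ chosen below, put

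$$F(j,l)=\begin{cases}M,&l=j\text{ or }l\in N(j),\\ M\,\mathbf 1^Tz_j+d_{ja}-\tfrac12,&l=(j,a),\\ 2M,&\text{otherwise.}\end{cases}$$

*The reference cost.* In a given scenario, let

$$h_j=\min_{a\in A_j}\{q_j((j,a))+d_{ja}-\tfrac12\}.$$

Consider the equations $vz_j=h_j$ and $vy_k=q_j(k)$, $k\in N(j)$, for a row vector $v$. Their coefficient vectors are independent, and their right-hand sides have absolute value at most $2K/\tau$. Gaussian elimination therefore gives, in polynomial time, a number $\beta$ such that a solution with $\|v\|_\infty\le\beta$ exists for every $j$ and every scenario. Fix a small rational $\delta>0$, and take $M=\max\{1,\beta,K/\delta\}$.

The vector $u=M\mathbf 1^T+v$ has entries in $[0,2M]$. It satisfies the dual constraints in (2) for $N(j)$ and for the units $(j,a)$ by the choice of $v$. It satisfies the remaining ones because every output vector has coordinate sum at most $1$.

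Its value $uy_j$ equals the cost of one unit of a minimizing $(j,a)$ together with $\tau$ units of each $k\in N(j)$. This combination produces $y_j$, so it is optimal. Hence $R_j=M+h_j+\tau\sum_{k\in N(j)}q_j(k)$, and

$$w_jx_j-R_j=\max_{a\in A_j}\Big\{\tfrac12-d_{ja}+q_j(j)-q_j((j,a))-\tau\sum_{k\in N(j)}q_j(k)\Big\}.\tag{10}$$

We evaluate the $q_j$ terms one input at a time, writing $[\cdot]$ for an indicator:

- A conflict $i$ with tail $(j,a')$ contributes $\tau w_{ij}([a=a']-\xi_i)$.
- A conflict $i$ with head $(j,a')$ contributes $w_{ij}(\xi_i-[a\ne a'])$, because its tail constraint does not belong to $N(j)$.
- All other conflicts have price zero for $j$.

Terms with $a'\ne a$ are nonpositive and vanish at price zero. Terms with $a'=a$ are largest at the upper price. It follows from (10) that

$$w_jx_j-R_j\le\max_{a\in A_j}\Big\{\tfrac12-\sum_{i:\ \mathrm{tail}(i)=(j,a)}\xi_i-\sum_{i:\ \mathrm{head}(i)=(j,a)}(1-\xi_i)\Big\},\tag{11}$$

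with equality for a suitable choice of $w_j$.

*The value of $I$.* Give each inefficient main DMU a label that maximizes (11). A selected tail has $\xi_i<1/2$, and a selected head has $\xi_i>1/2$. So no conflict has both ends selected, and at most OPT DMUs are inefficient. By (3) and (11), each has inefficiency at most $1/(2M)$.

Conversely, take a conflict-free labelling of OPT constraints. Set $\xi_i=1$ if the head of $i$ is selected, and $\xi_i=0$ otherwise. With suitable prices, every labelled DMU has $w_jx_j-R_j=1/2$ and $w_jx_j\le M+K$. Thus

$$\frac{\mathrm{OPT}}{2(M+K)}\le I\le\frac{\mathrm{OPT}}{2M}.\tag{12}$$

*Removing the zeros.* Let $H\ge1$ bound all endpoints. Translate every input range and price range by $\eta=\delta/(24nmHM)$. Every cost was at least $1/4$, and it increases by at most $3mH\eta$. By the observation after (1), $I$ changes by at most $12nmH\eta=\delta/(2M)$.

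The new data are positive and are computable in polynomial time. By (12), they satisfy

$$(1-2\delta)\,\mathrm{OPT}\le2MI\le(1+\delta)\,\mathrm{OPT}.$$

For small enough $\delta$, approximating $I$ within $(1/2-\varepsilon)s$ therefore approximates OPT within $(1/2-\varepsilon/2)s$. The result of Minzer and Zheng completes the proof. □

## 5. Common prices and exact outputs

In this section, all outputs are exact and all DMUs have the same exact price vector $w$. Inputs then matter only through the costs $wx_j$.

### 5.1. At most three outputs

With common prices, all DMUs are compared with the same polytope. In low dimension this restricts the peer graph.

**Theorem 6.** *With exact outputs, a common exact price vector and $s\le3$, the lower bounds are covered by $s+1$ scenarios. Hence $\bar I\le(s+1)I$ for all weights.*

**Proof.** Put $c_j=wx_j^L$ and $\rho_j=\min_{\lambda\in P_j}\sum_k\lambda_kc_k$. We will choose an optimal vertex $\lambda^j$ for every $j$, with support $N_j$, so that the graph joining each $j$ to $N_j$ is $(s+1)$-colourable. This graph contains a peer graph, so Theorem 2 will apply.

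Assume first that $\rho_j\ne c_j$ for all $j$, and choose any optimal vertices. Call $j$ *outer* if $\rho_j>c_j$ and *inner* otherwise. Let $p_j=y_j/c_j$ and $Q=\operatorname{conv}\{p_1,\dots,p_n\}$. By complementary slackness, an optimal dual vector $u^j$ satisfies

$$u^jp_i\le1\quad(i\ne j),\qquad u^jp_k=1\quad(k\in N_j),\qquad u^jp_j=\rho_j/c_j.$$

In particular, the outer DMUs give distinct vertices of $Q$.

Let $j$ and $k$ be outer, with $k\in N_j$. Then $u^jp_j>u^jp_k$ and $u^kp_k>u^kp_j$. So some $f=(1-\alpha)u^j+\alpha u^k$ with $0<\alpha<1$ satisfies $fp_j=fp_k$. For $i\ne j,k$ we have $u^jp_i\le u^jp_k$ and $u^kp_i<u^kp_k$, and hence $fp_i<fp_k$. Thus $[p_j,p_k]$ is an edge of $Q$.

The graph on the outer DMUs is therefore a subgraph of the graph of a polytope of dimension at most $s$. Such a graph needs at most two colours for $s=1$, and at most three for $s=2$. For $s=3$ it is planar, and every planar graph has a proper colouring with four colours, by the theorem of Appel and Haken (see [16]).

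Now let $k$ be inner, and suppose that $k\in N_j$. If $j\notin N_k$, then $\lambda^j+\lambda_k^j(\lambda^k-e_k)$ belongs to $P_j$. Its cost is $\rho_j+\lambda_k^j(\rho_k-c_k)<\rho_j$, a contradiction. So all neighbours of $k$ lie in $N_k$, and $k$ has degree at most $s$. The colouring of the outer DMUs thus extends to the inner DMUs, one at a time.

It remains to remove the assumption $\rho_j\ne c_j$. The function $\rho_j$ is continuous in $c$ and does not depend on $c_j$. Each set $\{c>0:\rho_j=c_j\}$ is therefore nowhere dense, and we can approach the given $c$ by a sequence that avoids all these sets. The polyhedra $P_j$ do not depend on $c$ and have finitely many vertices. Along a subsequence, the same vertices are chosen, and they remain optimal in the limit. □

### 5.2. Examples and the jump at four outputs

The next theorem turns a configuration of supporting hyperplanes into DMUs that cannot be inefficient together.

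**Theorem 7.** *For $j=1,\dots,q$, let $y_j\in\mathbb R^s$ be a positive vector, $u_j$ a positive row vector and $c_j$ a positive number. Let $T_j\subseteq\{1,\dots,q\}$ be a set of size $s$ containing $j$. Suppose that*

*(a) the vectors $y_k$, $k\in T_j$, are linearly independent for each $j$;*

*(b) $u_jy_k=c_k$ for $k\in T_j$, and $u_jy_k<c_k$ for $k\notin T_j$;*

*(c) for all $j\ne k$, either $k\in T_j$ or $j\in T_k$.*

*Then there is a data set with one input of price $1$ and $s$ exact outputs, containing $q$ DMUs with $CE_j^L<1$ of which no two are inefficient in the same scenario.*

**Proof.** Let $0<\delta\le\gamma$ and $0<\tau\le1$. Main DMU $j$ produces $y_j$ at a cost in $[c_j,\ c_j+\gamma+\tau\delta/2]$. An auxiliary DMU $j'$ has the exact output and cost

$$z_j=y_j-\tau\sum_{k\in T_j\setminus\{j\}}y_k,\qquad c_j'=c_j+\gamma-\tau\sum_{k\in T_j\setminus\{j\}}c_k.$$

By (a), we can define a row vector $v_j$ by

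$$v_jy_j=c_j+\gamma,\qquad v_jy_k=c_k\quad(k\in T_j\setminus\{j\}).$$

Similarly, for $i\in T_j\setminus\{j\}$, define $v_{ji}$ by

$$v_{ji}y_j=c_j+\gamma+\tfrac{\tau\delta}2,\qquad v_{ji}y_i=c_i+\tfrac\delta2,\qquad v_{ji}y_k=c_k\quad(k\in T_j\setminus\{i,j\}).$$

These vectors tend to $u_j$ as $\gamma\to0$, uniformly in $\tau$ and $\delta$. Fix $\gamma$ so small that they are positive and have value less than $c_k$ at $y_k$ for all $k\notin T_j$. Then fix $\tau$ so small that $z_j>0$ and $c_j'\ge c_j+\gamma/2$ for all $j$. Any $\delta\in(0,\gamma]$ may be used.

Let $v$ be $v_j$ or $v_{ji}$. Direct substitution gives $vz_j=c_j'$. For $k\ne j$,

$$vz_k\le vy_k\le c_k+\gamma/2\le c_k'.$$

Thus $v_j$ is feasible for $j$ in every scenario, and $v_{ji}$ is feasible for $j$ whenever the cost of $i$ is at least $c_i+\delta/2$.

Suppose that main DMU $i$ is inefficient. Its cost then exceeds $v_iy_i=c_i+\gamma$. For every $j\ne i$ with $i\in T_j$, the vector $v_{ji}$ is feasible for $j$, and its value is the largest possible cost of $j$. So $j$ is efficient. By (c), no two main DMUs are inefficient together.

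Finally, one unit of $j'$ and $\tau$ units of each $k\in T_j\setminus\{j\}$ produce $y_j$. At the lowest costs, this combination costs $c_j+\gamma$. Hence $CE_j^L<1$. □

We apply this construction first to a simplex, and then to cyclic polytopes, whose description by polynomials is classical [8].

**Theorem 8.** *The following hold for data with one input of price $1$ and $s$ exact outputs.*

*(i) For every $s\ge1$ and $0<\varepsilon<1$, there are data and weights with $\bar I\ge(s+1-\varepsilon)I>0$.*

*(ii) Let $s\ge4$. Put $q=2s-1$ for even $s$ and $q=2s-2$ for odd $s$. There are data and weights with $\bar I=qI>0$.*

**Comment 3.** Part (i) and (6) show that both assertions of Theorem 6 are sharp. For $s\ge4$, part (ii) and Theorem 3 place the worst factor between $q$ and $2s$. Unlike Theorem 4, these examples use unequal weights.

**Proof.** (i) Apply Theorem 7 with $q=s$, $T_j=\{1,\dots,s\}$, $y_j=\mathbf 1+e_j$, $c_j=s+1$ and $u_j=\mathbf 1^T$. Put $C=\sum_jc_j$. Add a DMU $0$ with output $y_0=\sum_jy_j$ and exact cost $C+\gamma+\delta$.

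All the vectors $v_j$ and $v_{ji}$ have value at most $C+\gamma+\delta$ at $y_0$. The conclusions of Theorem 7 therefore remain true for the main DMUs. Producing $y_0$ from the main DMUs at their lowest costs gives

$$1-CE_0^L\ge(\gamma+\delta)/(C+\gamma+\delta).$$

If a main DMU $j$ is inefficient, its cost exceeds $c_j+\gamma$, and so $v_j$ is feasible for $0$. Since $v_jy_0=C+\gamma$, in that scenario

$$1-CE_0\le\delta/(C+\gamma+\delta).$$

Take $\omega_j=1/(1-CE_j^L)$ for $j=0,\dots,s$, and give the auxiliary DMUs weight zero. Then $\bar I=s+1$ and $1\le I\le1+\delta/(\gamma+\delta)$. Taking $\delta$ small proves (i).

(ii) It suffices to construct a configuration as in Theorem 7. The weights $1/(1-CE_j^L)$ on the main DMUs, and zero elsewhere, then give $\bar I=q$ and $I=1$.

We first find sets $T_j\ni j$ of size $s$ that satisfy (c), an $(s+1)$-dimensional space $V$ of functions on the $q$ indices, functions $S_j\in V$, and a linear functional $\ell$ on $V$, with these properties:

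1. $S_j$ is zero on $T_j$ and positive elsewhere, and every function in $V$ that vanishes on $T_j$ is a multiple of $S_j$.
2. $\ell(S_j)=1$ for all $j$.
3. The kernel of $\ell$ contains an everywhere positive function $\varphi$.

Suppose that $s$ is even. Let $V$ consist of the polynomials of degree at most $s$, restricted to $\{1,\dots,2s-1\}$. Let $T_j$ be the cyclic interval $\{j,\dots,j+s-1\}$. These sets satisfy (c).

The polynomial $\prod_{i\in T_j}(k-i)$ has constant sign outside $T_j$. If $T_j$ does not wrap around, this holds because $s$ is even. If it does, its complement is an ordinary interval containing no root. Let $S_j$ be this polynomial, with the sign that makes it nonnegative. Property 1 follows.

Now consider

$$\psi(k)=(k-1)(k-2)\prod_{i=4}^{s+1}(k-i).$$

This function is nonnegative on the indices. Its support $\{3\}\cup\{s+2,\dots,2s-1\}$ has $s-1$ elements and, because $s\ge4$, is not a cyclic interval. The support of every nonzero nonnegative combination of the $S_j$ contains a cyclic interval of $s-1$ elements. So $\psi$ is not such a combination.

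By Farkas' lemma, there is a functional $\ell$ with $\ell(\psi)<0\le\ell(S_j)$ for all $j$. Adding a small positive multiple of $f\mapsto\sum_kf(k)$ makes every $\ell(S_j)$ positive and keeps $\ell(\psi)$ negative. Rescaling the $S_j$ gives property 2. The function $\varphi=\psi-\frac{\ell(\psi)}{q}\sum_jS_j$ gives property 3.

Suppose that $s$ is odd. Take the construction for $s-1$ and add an index $0$, at which the functions in $V$ may take any value. Add $0$ to every $T_j$, set $S_j(0)=0$ and $\varphi(0)=1$, and let $\ell$ ignore the new coordinate. Finally, put $T_0=T_1$ and $S_0=S_1$. All the required properties hold, with $q=2s-2$.

In either case, property 3 implies that the $s$-dimensional kernel of $\ell$ has a basis $\varphi_1,\dots,\varphi_s$ of positive functions. Define

$$y_k=(\varphi_1(k),\dots,\varphi_s(k))^T,\qquad c=S_1+M\sum_r\varphi_r,\qquad c_k=c(k).$$

By property 2, $c-S_j=\sum_ru_{jr}\varphi_r$ for some coefficients $u_{jr}$, and these are all positive for large $M$. With $u_j=(u_{j1},\dots,u_{js})$, we get $c_k-u_jy_k=S_j(k)$, which proves (b).

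If $vy_k=0$ for all $k\in T_j$, then $\sum_rv_r\varphi_r$ is a multiple of $S_j$ that lies in the kernel of $\ell$. It must be zero, so $v=0$. This proves (a). □

## 6. Comparison with other works

### 6.1. Mostafaee and Saljooghi's bounds

The bounds in [15], like those in [5,10], concern one DMU at a time. We use their description of the worst case in (4). The additional step is that only the peers need to be in their best states, which lets many DMUs attain their lower bounds together. Theorems 3 and 4 give the exact worst-case factor by which a joint analysis can improve the sum of these bounds. Theorem 1 shows that no factor depending only on $s$ exists for the sum of the upper bounds.

### 6.2. Common frontiers and common weights

Wang et al. [19] measure all DMUs against one frontier built from their best states. The worst state of a DMU may then be compared with its own best state, so the resulting scores need not come from any scenario. We keep the ordinary CE measure and require an actual common scenario.

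Kuosmanen et al. [11] link DMUs through a common unknown price vector, and Salo and Punkka [17] compare DMUs over a common set of feasible weights. In those approaches the link is through prices or weights. Here it is through uncertain quantities, each of which affects both its own DMU and the benchmark of the others.

### 6.3. Complexity results

Hladík [9] proved that testing whether a given solution of a linear program is optimal for all objective coefficients in given intervals is co-NP-complete. That result concerns one solution and an unrestricted number of constraints. Theorem 5 concerns approximation, and it applies to a fixed number of output constraints, where each individual problem is polynomially solvable. Its hardness factor is inherited from [13,14]. Our contribution is the reduction that encodes a 2-CSP of degree $s$ using only $s$ outputs.

## 7. Illustrative example

Table 1 shows the mechanism of Theorem 4 for one output. Each of three DMUs produces exactly one unit of it.

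**Table 1.** Inputs, prices and individual CE ranges.

| DMU | Input 1 | Input 2 | Input 3 | Prices | CE range |
|---|---|---|---|---|---|
| 1 | [11, 41] | 1 | 1 | (1, 2, 4) | [0.574, 1] |
| 2 | 1 | [11, 41] | 1 | (4, 1, 2) | [0.574, 1] |
| 3 | 1 | 1 | [11, 41] | (2, 4, 1) | [0.574, 1] |

Write $x_{jj}=1+\zeta_j$ with $\zeta_j\in[10,40]$, and take indices modulo $3$. At the prices of $\mathrm{DMU}_j$, the units $j$, $j+1$ and $j+2$ cost $\zeta_j+7$, $2\zeta_{j+1}+7$ and $4\zeta_{j+2}+7$. The last cost is never below the first, so

$$CE_j=\min\Big\{1,\ \frac{2\zeta_{j+1}+7}{\zeta_j+7}\Big\}.$$

Every lower bound is $27/47\approx0.574$. The table therefore suggests that the mean CE could be this low.

However, $\mathrm{DMU}_j$ is inefficient only if $\zeta_j>2\zeta_{j+1}$. This forces $\zeta_j>20$ and $\zeta_{j+1}<20$, so $\mathrm{DMU}_{j+1}$ is efficient. At most one DMU is thus inefficient in any scenario. The least possible mean CE is $(2+27/47)/3\approx0.858$, and $\bar I=3I$ for unit weights.

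## 8. Conclusions

Under constant returns to scale and independent ranges, the individual lower bounds of CE overstate the worst total inefficiency by a factor of at most $2s+1$, and this factor is sharp. In particular, for a fixed number of outputs, the loss stays bounded however many DMUs are studied. For the general model and large fixed $s$, no polynomial-time method guarantees a factor $(1/2-\varepsilon)s$ unless NP $\subseteq$ BPP. With exact outputs and common exact prices, the sharp factor for weighted totals is $s+1$ up to three outputs, and it is at least $2s-2$ thereafter.

Two constants remain undetermined: the best polynomial-time factor, between about $s/2$ and $2s+1$, and the exact common-price factor for $s\ge4$, which we have located to within two. Our results do not cover variable returns to scale, or an uncertain price vector that all DMUs are required to share.
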